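# Optimal product-convolution approximation of the Poisson Schur complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms a product-convolution approximation needs in order to capture the boundary effects of two model operators on a uniform $d$-dimensional cubic grid of width $n$: the Poisson interface Schur complement and the Dirichlet spectral fractional Laplacian. Error is measured in the relative energy norm. With free kernels and weights, error $\varepsilon$ takes $\Theta(\log^{d+1}(1/\varepsilon))$ terms for every $n\ge 1/\varepsilon$. The count is independent of the mesh, although the boundary effects occupy $\log n$ length scales. When the kernels are impulse responses combined by a nonnegative local partition of unity, the optimal count is $\Theta(\varepsilon^{-d/2}\log n)$, for small $\varepsilon$ and $n\ge\varepsilon^{-2d-6}$. This holds with the best sample points and the best extension of the responses across the boundary. Finally, the adaptive scheme of Alger, Rao, Myers, Bui-Thanh and Ghattas with $r$ sample points leaves the preconditioned Schur complement with condition number at least $cn2^{-r}$.

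## 1. Introduction

We study approximations of an operator $S$ on $\Omega=\{1,\dots,n-1\}^d$ by operators of the form

$$
Bf=\sum_{k=1}^r\varphi_k*(w_k\cdot f),\qquad\text{that is,}\qquad B[x+\xi,x]=\sum_{k=1}^r w_k[x]\,\varphi_k[\xi]. \tag{1.1}
$$

The least $r$ for which $B$ has this form is its *convolution rank*. Alger et al. [1] construct such approximations from impulse responses sampled on an adaptive grid. One of their main examples is the Poisson interface Schur complement, for which boundary effects are the only obstacle to translation invariance. They report that the number of sample points is essentially independent of the mesh, that the approximation is a very good preconditioner, and that convergence slows beyond about 99% accuracy.

We ask which of these observations persist as the mesh is refined, and whether the slow convergence is caused by the format (1.1) or by the way it is constructed. Since the application is preconditioning, we use the *energy norms*

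$$
\|f\|_S=\langle f,Sf\rangle^{1/2},\qquad \|E\|_S=\|S^{-1/2}ES^{-1/2}\|_2 .
$$

If $\|S-B\|_S\le\varepsilon<1$, then $B^{-1}S$ has condition number at most $(1+\varepsilon)/(1-\varepsilon)$ in this norm.

Section 2 describes the boundary effects. Section 3 finds the optimal convolution rank, Section 4 the optimal number of impulse responses, and Section 5 treats the scheme of [1] itself.

### 1.1 Overview of results

Let $S$ be the Schur complement or the spectral fractional Laplacian, as defined in Section 1.3.

- **The format converges at a mesh-independent rate (Theorem 7).** For $n\ge1/\varepsilon$, the least convolution rank that achieves $\|S-B\|_S\le\varepsilon$ is of order $\log^{d+1}(1/\varepsilon)$. For the two-dimensional interface in [1], the best error attainable uniformly in $n$ with $r$ terms is therefore $\exp(-\Theta(r^{1/3}))$.
- **Interpolating impulse responses is exponentially worse in $r$ and depends on the mesh (Theorem 11).** With nonnegative local weights, small $\varepsilon$ and $n\ge\varepsilon^{-2d-6}$, the least number of responses is of order $\varepsilon^{-d/2}\log n$. No refinement rule or extension procedure can improve this.
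- **The preconditioner of [1] degrades linearly at fixed rank (Theorem 12).** For the Schur complement, its condition number is at least $cn2^{-r}$, whichever cells are bisected.

The upper bound in Theorem 7 uses a freedom that [1] brings out: a kernel may be chosen arbitrarily at offsets that lead outside the domain. We use these values to give each kernel mean zero. After a rescaling, boundary layers of very different widths can then share one term of (1.1). We call this *folding*.

The results concern constant coefficients on a cube, where sine transforms already give fast solvers. Their purpose is to locate the limits of a general method on its own test problem. Our constructions use the formula for $S$ and are not matrix-free.

### 1.2 Existing work

**Convolution interpolation.** Escande and Weiss [8] relate (1.1) to low-rank approximation of the spatially varying impulse response, and obtain optimal Hilbert–Schmidt rates over Sobolev classes. Estimation from scattered responses is analyzed in [5], and the method of [1] is developed further in [2]. Demanet and Ying [6] give expansions with few terms for smooth pseudodifferential symbols. These results do not give mesh-uniform energy norm bounds for our operators, whose responses vary on every scale near the boundary. We know of no earlier lower bounds on the convolution rank of these operators.

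**Multiscale expansions.** Expanding a kernel on dyadic panels, as for hierarchical matrices [11], gives convolution rank $O(\log^d(1/\varepsilon)\log n)$ here (Lemma 3). A factor $\log n$ also occurs in low-rank approximation of Hankel matrices [3], in the resulting sums of diagonally scaled Toeplitz matrices [15], and in rational approximation of the matrix square root [12]. Theorem 7 replaces it by $\log(1/\varepsilon)$ and shows that the resulting bound is optimal. The power weights used in folding are suggested by the Mellin description of Hankel operators; see [16].

**Tools for the lower bounds.** We use Riesz's cone integral [14] to obtain reflection positivity of a power kernel; compare [9]. Theorem 11 is a saturation result in the spirit of Korovkin's theory of positive operators [13]. Its test functions come from the duality argument behind the nonlocal approximation theorems of [7, 10].

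### 1.3 Setting and notation

Fix $d\ge1$ and $0<s<1$, and put $\beta=d+2s$. Let $n\ge4$ be even. Positive constants $c,C$, and those implicit in $O$ and $\Theta$, depend only on $d$ and $s$. Functions on $\Omega$ are extended by zero, and convolutions are restricted to $\Omega$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms of points and of grid functions.

Let $L$ be the Dirichlet finite difference Laplacian on $\Omega$, with diagonal entries $2d$. The operator $S$ is one of the following.

1. *The spectral fractional Laplacian*, $S=L^s$.
2. *The Poisson Schur complement*, with $s=1/2$. Take the Dirichlet finite difference Laplacian on $\Omega\times\{1,\dots,n-1\}$ and eliminate all points outside $\Omega\times\{n/2\}$. This gives $S=L+2-A$, where $A$ is the nonlocal component.

For $d=2$, the second operator is a scalar multiple of the one in [1, §5.2], taking the mesh there to be the standard subdivision of cubes into six tetrahedra.

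For $I\subset[d]=\{1,\dots,d\}$, the vector $x_I$ is $x$ with its coordinates outside $I$ set to zero. We set

$$
\Omega_0=\{1,\dots,n/2\}^d,\qquad \underline x=\min_i x_i,\qquad \langle z\rangle=1+\operatorname{dist}_\infty(z,2n\mathbb Z^d).
$$

The symbol $\Delta^\alpha$ denotes a forward difference of multi-order $\alpha$.

The reflections $x_i\mapsto n-x_i$ preserve $S$, the energy norm and convolution rank. The domain splits into $2^d$ pieces, each a reflection of a subset of $\Omega_0$. In our constructions it therefore suffices to approximate the columns of $S$ indexed by a subset of $\Omega_0$.

## 2. Boundary effects in the model operators

Both operators have the form $S=F(L)$, where

$$
F(\lambda)=F_0(\lambda)-\int_0^\infty e^{-t\lambda}\mu(t)\,dt,\qquad 0\le\mu(t)\le C(1+t)^{-1-s}, \tag{2.1}
$$

and $F_0$ is entire and independent of $n$. For $L^s$, split the formula $\lambda^s=c\int_0^\infty(1-e^{-t\lambda})t^{-1-s}dt$ at $t=1$.

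For the Schur complement, $F_0(\lambda)=\lambda+2$ and $\mu(t)=2e^{-tT}[1,1]$, where $T=\operatorname{tridiag}(-1,2,-1)$ has order $n/2-1$. Domain monotonicity of the heat kernel gives

$$
\mu(t)\le\mu_\infty(t)=\frac2\pi\int_{-\pi}^{\pi}\sin^2\theta\,e^{-t(2-2\cos\theta)}d\theta\le C(1+t)^{-3/2}.
$$

Replacing $\mu$ by $\mu_\infty$ in (2.1) gives $F_\infty(\lambda)=\sqrt{\lambda(\lambda+4)}$, and $0\le F-F_\infty\le F(0)=4/n$. In the fractional case put $F_\infty=F$. The spectrum of $L$ lies in $[c/n^2,4d]$, so in both cases $cL^s\preceq S\preceq CL^s$.

**Lemma 1.** *There is a $2n$-periodic function $b$ on $\mathbb Z^d$ such that*

$$
S[x+\xi,x]=\sum_{I\subset[d]}(-1)^{|I|}\,b(\xi+2x_I), \tag{2.2}
$$

$$
|\Delta^\alpha b(z)|\le C^{|\alpha|+1}\alpha!\,\langle z\rangle^{-\beta-|\alpha|}\quad\text{for all }\alpha\text{ and }z, \tag{2.3}
$$

$$
b(z)=-c_0|z|^{-\beta}+O(|z|^{-\beta-1}+1/n)\quad\text{for }0<|z|_\infty\le 7n/4, \tag{2.4}
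$$

*where $c_0>0$ is a constant. If $x\in\Omega_0$ and $x+\xi\in\Omega$, then*

$$
\langle\xi+2x_I\rangle\ge\max(|\xi|_\infty,|x_I|_\infty). \tag{2.5}
$$

*Proof.* Let $\lambda(\theta)=\sum_i(2-2\cos\theta_i)$, and define

$$
b_0(z)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{iz\cdot\theta}F(\lambda(\theta))\,d\theta,\qquad b(z)=\sum_{\nu\in\mathbb Z^d}b_0(z+2n\nu).
$$

Odd $2n$-periodic extension intertwines $L$ with the Laplacian on $\mathbb Z^d$. This gives (2.2).

Put $k=|\alpha|$. We claim that $|\Delta^\alpha b_0(z)|\le C^{k+1}k!(1+|z|)^{-\beta-k}$. Summing over $\nu$ and using $k!\le d^k\alpha!$ then gives (2.3).

The claim is immediate for $z=0$. Otherwise let $\rho=|z|_\infty=|z_1|$, say. In each of the entire integrands supplied by (2.1), shift $\theta_1$ by $i\eta\operatorname{sign}z_1$, with $0\le\eta\le1$. The factor $e^{iz\cdot\theta}$ acquires modulus $e^{-\rho\eta}$, the real part of $\lambda$ is at least $c|\theta|^2-2\eta^2$, and each difference contributes at most $3(|\theta|+\eta)$.

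Taking $\eta=1$ bounds the contributions of $F_0$ and of $t\le\rho/4$ by $C^{k+1}e^{-\rho/2}$, which is sufficient. For $t>\rho/4$ take $\eta=\rho/(4t)$. These values of $t$ contribute at most

$$
C^{k+1}\int_0^\infty t^{-1-\beta/2}e^{-\rho^2/(8t)}\Big(\sqrt{k!}\,t^{-k/2}+(\rho/t)^k\Big)dt\le C^{k+1}k!\,\rho^{-\beta-k}.
$$

This proves the claim.

In (2.4), the terms $\nu\ne0$ contribute $O(n^{-\beta})$, and replacing $F$ by $F_\infty$ costs $O(1/n)$. The function $F_\infty(\lambda(\theta))$ is smooth on the torus away from zero. Near zero it is $c|\theta|^{2s}$ plus a remainder whose derivatives of order $k$ are bounded by $C_k|\theta|^{2s+2-k}$. Dyadic decomposition and integration by parts show that the remainder contributes $O(|z|^{-\beta-2})$. Away from the origin, the Fourier transform of $|\theta|^{2s}$ is a negative multiple of $|z|^{-\beta}$. This gives (2.4).

For (2.5), put $y=x+\xi$. If $i\in I$, both $y_i+x_i$ and $2n-y_i-x_i$ are at least $\max(x_i,|\xi_i|)$. If $i\notin I$, use $|\xi_i|<n$. ∎

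**Lemma 2.** *For every $f$ on $\Omega$ and every $i$,*

$$
\sum_x x_i^{-2s}|f[x]|^2+\int_{[-\pi,\pi]^d}|\theta|^{2s}|\hat f(\theta)|^2d\theta\le C\|f\|_S^2, \tag{2.6}
$$

$$
\|f\|_S^2\le C\|f\|^{2-2s}\langle f,Lf\rangle^s. \tag{2.7}
$$

*If a matrix $E$ satisfies*

$$
|E[x+\xi,x]|\le\varepsilon\,\underline x^{-s}(\underline x+|\xi|)^{-d-s}, \tag{2.8}
$$

*then $\|E\|_S\le C\varepsilon$.*

*Proof.* The discrete Hardy inequality says that $L\succeq\operatorname{diag}(1/(4x_i^2))$. Operator monotonicity of $t^s$ bounds the first term in (2.6). Next, $V^*X^sV\preceq(V^*XV)^s$ for every isometry $V$ and $X\succeq0$ [4, Ch. V]. Taking $X$ to be the Laplacian on $\mathbb Z^d$ and $V$ to be extension by zero bounds the second term. Inequality (2.7) is Hölder's inequality in an eigenbasis of $L$.

For the last assertion, group the columns by a coordinate that attains $\underline x$. Consider the group with $\underline x=x_1$. Let $f_*(u)$ and $g_*(u)$ be the norms of $f$ and $g$ on the slice with first coordinate $u$. Young's inequality in the other coordinates bounds this group's contribution to $|\langle g,Ef\rangle|$ by

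$$
C\varepsilon\sum_{u,v\ge1}\frac{f_*(u)g_*(v)}{u^s(u+v)^{1+s}}\le C\varepsilon\sum_{u,v\ge1}\frac{u^{-s}f_*(u)\;v^{-s}g_*(v)}{u+v}.
$$

Now apply Hilbert's inequality and (2.6). ∎

**Lemma 3.** *Let $I\neq\emptyset$, $m\ge1$, and $Z_j=\{x\in\Omega_0:2^j\le|x_I|_\infty<2^{j+1}\}$. For each $j\ge0$ there are at most $Cm^{|I|}$ pairs $(w_{j,k},\psi_{j,k})$ with*

$$
|w_{j,k}|\le\mathbf 1_{Z_j},\qquad|\psi_{j,k}[\xi]|\le C(2^j+|\xi|)^{-\beta},
$$

*such that, whenever $x\in Z_j$ and $x+\xi\in\Omega$,*

$$
\Big|b(\xi+2x_I)-\sum_k w_{j,k}[x]\,\psi_{j,k}[\xi]\Big|\le C2^{-m}(2^j+|\xi|)^{-\beta}.
$$

*The kernels $\psi_{j,k}$ have finite support.*

*Proof.* Fix a small constant $\kappa\le1/4$ and put $h=2\kappa2^j$. Partition the possible values of $x_I$ into $O(1)$ lattice boxes with sides at most $h/2$. On a box with minimum point $q$, Newton's forward difference formula is the finite sum

$$
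b(\xi+2x_I)=\sum_{\alpha\in\mathbb N^I}\left[\frac{\alpha!}{h^{|\alpha|}}\binom{2(x_I-q)}{\alpha}\right]\left[\frac{h^{|\alpha|}}{\alpha!}\Delta^\alpha b(\xi+2q)\right].
$$

The first bracket lies in $[0,1]$. Restricted to the points of $Z_j$ with $x_I$ in the box, it is the weight. The second bracket is the kernel, which we set to zero unless $x+\xi\in\Omega$ for some such $x$.

By (2.5), $\langle\xi+2q\rangle\ge\frac12\max(|\xi|_\infty,2^j)$ for the remaining $\xi$. For small $\kappa$, (2.3) therefore bounds the kernel by $C4^{-|\alpha|}(2^j+|\xi|)^{-\beta}$. Keep the terms with $|\alpha|<m$. ∎

## 3. The optimal product-convolution approximation

Lemma 3 uses separate terms for each of the $O(\log n)$ scales. Proposition 4 replaces the number of scales by $O(\log(1/\varepsilon))$. Proposition 6, which relies on the matrix bound in Lemma 5, shows that this many scales really do require separate terms. Theorem 7 combines the two.

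### 3.1 Folding the scales

**Proposition 4.** *Let $Z_0,\dots,Z_J$ be disjoint subsets of $\Omega$, with $x_1<2^{j+1}$ on $Z_j$. Suppose $|w_j|\le\mathbf 1_{Z_j}$, and that $\psi_j$ has finite support and satisfies $|\psi_j[\xi]|\le(2^j+|\xi|)^{-\beta}$. Put $Mf=\sum_j\psi_j*(w_j\cdot f)$. For each integer $m\ge1$ there is an operator $\widetilde M$ of convolution rank at most $m$ with*

$$
\|M-\widetilde M\|_S\le C2^{-m/4}.
$$

*Proof.* **1. Extending the kernels.** Consider the box of $2^{jd}$ offsets given by

$$
-3\cdot2^j<\xi_1\le-2^{j+1},\qquad 0\le\xi_i<2^j\quad(i>1).
$$

For these offsets and $x\in Z_j$, the point $x+\xi$ lies outside $\Omega$. We may therefore subtract a constant from $\psi_j$ on this box, without changing $M$, so that $\sum_\xi\psi_j[\xi]=0$. The constant is $O(2^{-j\beta})$, so $|\psi_j[\xi]|\le C(2^j+|\xi|)^{-\beta}$ still holds.

Fix $\tau$ with $s<\tau<\min(1,2s)$. Using the zero mean and $|e^{i\xi\cdot\theta}-1|\le2|\xi|^\tau|\theta|^\tau$, we obtain

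$$
|\hat\psi_j(\theta)|\le C2^{-2sj}\min(1,|2^j\theta|^\tau). \tag{3.1}
$$

**2. The approximation.** Put $\gamma=s+1/4$ and define

$$
\widetilde Mf=\sum_{a=0}^{m-1}\Big(\sum_{l\equiv a}2^{\gamma l}\psi_l\Big)*\Big(\sum_{j\equiv a}2^{-\gamma j}w_j\cdot f\Big),
$$

with congruences modulo $m$. The terms with $j=l$ add up to $Mf$. With $t_{jl}=|\langle g,\psi_l*(w_j\cdot f)\rangle|$, it follows that

$$
|\langle g,(\widetilde M-M)f\rangle|\le\sum_{|j-l|\ge m}2^{\gamma(l-j)}t_{jl}. \tag{3.2}
$$

Set $X_j=2^{-sj}\|\mathbf 1_{Z_j}f\|$. By (2.6), $\sum_jX_j^2\le C\|f\|_S^2$.

**3. The terms with $j>l$.** Set $Y_l=2^{sl}\|\hat\psi_l\hat g\|_{L^2}$. Parseval's identity gives

$$
t_{jl}\le C2^{s(j-l)}X_jY_l. \tag{3.3}
$$

By (3.1),

$$
\sum_lY_l^2\le C\int|\theta|^{2s}|\hat g|^2\sum_l|2^l\theta|^{-2s}\min(1,|2^l\theta|^{2\tau})\,d\theta.
$$

The inner sum is bounded because $\tau>s>0$. Hence $\sum_lY_l^2\le C\|g\|_S^2$.

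**4. The terms with $j<l$.** For $x\in Z_j$ we have $x_1<2^l$, and so

$$
|\psi_l[y-x]|\le C(2^l+y_1+|y'-x'|)^{-\beta},
$$

where primes denote the last $d-1$ coordinates. Apply Young's inequality in those coordinates and Cauchy–Schwarz in $x_1<2^{j+1}$. With $g_*$ as in Lemma 2, this gives

$$
t_{jl}\le C2^{(s+1/2)(j-l)}X_jY_l',\qquad Y_l'=2^{(s+1/2)l}\sum_{v\ge1}\frac{g_*(v)}{(2^l+v)^{1+2s}}. \tag{3.4}
$$

Put $K_l(v)=\big(2^lv/(2^l+v)^2\big)^{s+1/2}$. Both $\sum_lK_l(v)$ and $\sum_vK_l(v)/v$ are bounded. Since $Y_l'=\sum_vv^{-s-1/2}g_*(v)K_l(v)$, Cauchy–Schwarz and (2.6) give

$$
\sum_l(Y_l')^2\le C\sum_l\sum_vv^{-2s}g_*(v)^2K_l(v)\le C\|g\|_S^2.
$$

**5. Summation.** The exponent $\gamma$ lies halfway between the exponents in (3.3) and (3.4). Thus (3.2) is at most

$$
C\sum_{|j-l|\ge m}2^{-|j-l|/4}X_j(Y_l+Y_l')\le C2^{-m/4}\|f\|_S\|g\|_S.\qquad∎
$$

The rescaling factors range only over a factor $O(n^{s+1/4})$ when $2^J\le n$.

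### 3.2 A lower bound from one corner

For an integer $m\ge2$, let $U\subset\mathbb R^d$ consist of the $m^{d+1}$ points

$$
u=e^{-j/m}\Big(1,\frac{l_2}{2dm},\dots,\frac{l_d}{2dm}\Big),\qquad0\le j<m^2,\quad0\le l_i<m.
$$

Write $u=(u_1,u')$ and $u^\dagger=(u_1,-u')$.

**Lemma 5.** *The matrix $G[v,u]=|u+v^\dagger|^{-\beta}$, indexed by $u,v\in U$, satisfies $G\succeq e^{-C_1m}\mathrm{Id}$ for a constant $C_1$.*

*Proof.* Riesz's formula [14] states that, for $z_1>0$,

$$
|z|^{-\beta}=c\int_{\omega>|k|}(\omega^2-|k|^2)^s\,e^{-z_1\omega+iz'\cdot k}\,d\omega\,dk,\qquad k\in\mathbb R^{d-1}.
$$

So $G$ is the Gram matrix of the functions $e^{-u_1\omega+iu'\cdot k}$ with respect to this measure. Restrict the integral to

$$
\omega=1+t_1+\dots+t_d,\qquad k=(t_2,\dots,t_d),\qquad t\in\mathbb R_+^d,
$$

where $\omega^2-|k|^2\ge1$. Put $\zeta_1(u)=u_1$ and $\zeta_p(u)=u_1-iu_p$ for $2\le p\le d$. For every coefficient vector $a$,

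$$
a^*Ga\ge c\|\Phi\|_{L^2(\mathbb R_+^d)}^2,\qquad\Phi(t)=\sum_{v\in U}a_ve^{-v_1}e^{-t\cdot\zeta(v)}.
$$

Fix $u\in U$. Let $P_u(\zeta)$ be a product of Blaschke factors $(\zeta_p-z)/(\zeta_p+\bar z)$ with the following zeros.

- In $\zeta_1$, use the $m^2-1$ values $e^{-j/m}$ other than $u_1$.
- In each $\zeta_p$ with $p\ge2$, use the $m-1$ values of $\zeta_p(v)$ other than $\zeta_p(u)$ that occur with $v_1=u_1$.

Then $P_u(\zeta(v))=0$ for every $v\ne u$. At $\zeta(u)$, the factors of the first kind have a product of modulus at least

$$
\prod_{j\ge1}\tanh^2\frac j{2m}\ge\exp\Big(4m\int_0^\infty\log\tanh t\,dt\Big)\ge e^{-Cm}.
$$

For each $p\ge2$, those of the second kind give at least

$$
(6dm)^{-(m-1)}\,l_p!\,(m-1-l_p)!\ge e^{-Cm}.
$$

Blaschke products act isometrically on the Hardy space of a product of half-planes. By the Paley–Wiener theorem, $P_u(\zeta)\prod_p(\zeta_p+\overline{\zeta_p(u)})^{-1}$ is therefore the Laplace transform of a function $\phi_u$ with $L^2$ norm $(2u_1)^{-d/2}$. Consequently,

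$$
|a_u|e^{-u_1}|P_u(\zeta(u))|(2u_1)^{-d}=\Big|\int\phi_u\Phi\Big|\le(2u_1)^{-d/2}\|\Phi\|_{L^2}.
$$

As $u_1\le1$, we get $\|\Phi\|_{L^2}\ge e^{-Cm}\max_u|a_u|$. The lemma follows because $|U|\le e^{Cm}$. ∎

**Proposition 6.** *There are constants $C_2,m_0$ with the following property. If $m\ge m_0$, $n\ge e^{C_2m}$, and every entry of $S-B$ has modulus at most $e^{-C_2m}$, then $B$ has convolution rank at least $m^{d+1}/2$.*

*Proof.* Let $R=e^{\Lambda m}$ and $C_2=\Lambda(\beta+1)$, where $\Lambda\ge2$ is a constant chosen below. Let $Q$ be an orthogonal map taking the first coordinate vector to $(1,\dots,1)/\sqrt d$. For $u\in U$ we have $|u'|\le u_1/(2\sqrt d)$. All coordinates of $Qu$ and $Qu^\dagger$ therefore lie between $e^{-m}/(2\sqrt d)$ and $2$.

Let $x(u)$ and $\xi(v)$ be the nearest lattice points to $RQu/2$ and $RQv^\dagger$. For large $m$, we have $x(u)\in\Omega_0$ and $x(u)+\xi(v)\in\Omega$ for all $u,v$. If $B$ has convolution rank $r$, then by (1.1) the matrix

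$$
T[v,u]=R^\beta B[x(u)+\xi(v),x(u)]
$$

has ordinary rank at most $r$. Replacing $B$ by $S$ changes each entry by at most $1/R$. We examine the terms of (2.2), multiplied by $R^\beta$.

- By (2.4), the term $I=[d]$ is $\pm c_0G[v,u]+O(e^{(\beta+1)m}/R)$.
- The term $I=\emptyset$ has rank at most one.
- For every other $I$, the points $x(u)$ meet only $O(m)$ of the sets $Z_j$ in Lemma 3, and these have $2^j\ge cRe^{-m}$. Apply that lemma with order $\lceil2\Lambda m\rceil$. It approximates the term by a matrix of rank at most $C\Lambda^{d-1}m^d$, with entrywise error $O(e^{\beta m}/R)$.

Hence $G$ is within spectral distance $Cm^{d+1}e^{(\beta+1-\Lambda)m}$ of a matrix of rank at most $r+C\Lambda^{d-1}m^d$. Take $\Lambda=C_1+\beta+2$. For large $m$ this distance is less than $e^{-C_1m}$, so Lemma 5 forces

$$
r+C\Lambda^{d-1}m^d\ge m^{d+1}.
$$

This proves the proposition for large $m_0$. ∎

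### 3.3 The optimal convolution rank

**Theorem 7.** *Let $S$ be either model operator, let $0<\varepsilon\le1/2$, and put $\ell=\log(1/\varepsilon)$. The least convolution rank $r(n,\varepsilon)$ of an operator $B$ with $\|S-B\|_S\le\varepsilon$ satisfies*

$$
c\min(\ell,\log n)^{d+1}\le r(n,\varepsilon)\le C\ell^d\min(\ell,\log n).
$$

*In particular, $r(n,\varepsilon)=\Theta(\ell^{d+1})$ for all $n\ge1/\varepsilon$.*

*Proof.* For the upper bound, consider columns in a subset of $\Omega_0$. The term $I=\emptyset$ in (2.2) is one convolution. Expand every other term by Lemma 3. Since $\underline x<2^{j+1}$ on $Z_j$, the error satisfies (2.8) with constant $C2^{-m}$. We obtain $O(m^d\log n)$ terms and energy error $C2^{-m}$.

Now fix $I$ and $k$, and apply Proposition 4 to $\sum_j\psi_{j,k}*(w_{j,k}\cdot f)$. Any coordinate in $I$ can play the role of $x_1$, and missing pairs are taken to be zero. There are $O(m^d)$ choices of $(I,k)$. This leaves $O(m^{d+1})$ terms and energy error $Cm^d2^{-m/4}$. Taking $m=\lceil C\ell\rceil$ in the two constructions proves the upper bound.

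For the lower bound, every entry of $S-B$ has modulus at most $\|S\|_2\,\varepsilon\le C\varepsilon$. If $\min(\ell,\log n)$ exceeds a large constant, apply Proposition 6 with $m=\lfloor c\min(\ell,\log n)\rfloor$. Otherwise use $r(n,\varepsilon)\ge1$. ∎

**Remark.** The same order holds in the norm used in [1]. Consider the convolution rank needed to approximate the nonlocal component $A$ to relative Frobenius error $\varepsilon$. Its supremum over $n$ is $\Theta(\ell^{d+1})$ as $\varepsilon\to0$. Indeed, $L+2$ is a single convolution, and $\|A\|_F=\Theta(n^{d/2})$, so Theorem 7 gives the upper bound. For $n$ of order $\varepsilon^{-1/d}$, the entrywise error is $O(\sqrt\varepsilon)$, and Proposition 6 gives the lower bound.

## 4. Interpolation of impulse responses

We call a representation (1.1) *interpolatory* if there are sample points $p_k\in\Omega$, not necessarily distinct, such that:

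1. $\varphi_k[\xi]=S[p_k+\xi,p_k]$ whenever $p_k+\xi\in\Omega$;
2. $w_k\ge0$ and $\sum_kw_k=1$;
3. $w_k[x]=0$ whenever $|x-p_k|_\infty>n/2$.

The other values of $\varphi_k$ are arbitrary. The approximation $\widetilde S=L+2-\widetilde A$ of [1] is interpolatory. It satisfies the third condition because the algorithm begins by bisecting $\Omega$ in every direction.

Lemma 8 shows that, near a corner, a linear measurement can single out one impulse response from all the others. Proposition 9 turns this into a lower bound at each scale, and Proposition 10 gives a matching construction.

### 4.1 Separating the responses

The continuum counterpart of (2.2) near a corner is

$$
\Phi_\zeta(p)=\sum_{I\subset[d]}(-1)^{|I|}|\zeta+2p_I|^{-\beta},\qquad\zeta\in(1,2)^d,\quad p\in(0,\infty)^d.
$$

Let $D$ be the closed unit ball centered at $p_0=(3,\dots,3)$.

**Lemma 8.** *There are an open ball $V$ centered at $p_0$, of radius less than $1/2$, and a smooth function $\Psi(v,\zeta)$ on $\overline V\times\mathbb R^d$, with $\zeta$-support in a fixed compact subset of $(1,2)^d$, with the following property. The functions $G_v(p)=\int\Psi(v,\zeta)\Phi_\zeta(p)\,d\zeta$ satisfy*

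$$
G_v(v)-G_v(p)\ge\tfrac12\min(1,|p-v|^2)\qquad(v\in V,\ p\in(0,\infty)^d).
$$

*Proof.* We use the following theorem [10, Theorem 1.2]: if $\nu\in H^{-k}(\mathbb R^d)$ for some $k$, and both $\nu$ and $(-\Delta)^s\nu$ vanish on a nonempty open set, then $\nu=0$. Here $\Delta$ is the continuum Laplacian.

The function $\Phi_\zeta$ extends continuously to $[0,\infty]^d$ and vanishes when some $p_i=0$. Consider the linear space

$$
\mathcal V=\Big\{\int\psi(\zeta)\Phi_\zeta\,d\zeta:\psi\in C_c^\infty((1,2)^d)\Big\}\subset C_0((0,\infty]^d),
$$

with the norm $\sup|G|+\|G\|_{C^2(D)}$. We claim that its closure contains $C_c^\infty((0,\infty)^d)$.

By Hahn–Banach, a continuous functional $\sigma$ for this norm is a finite measure on $(0,\infty]^d$ plus a distribution supported in $D$. Suppose $\sigma$ annihilates $\mathcal V$. For each $I$, restrict $\sigma$ to the set where $p_I$ is finite and push it forward by $p\mapsto-2p_I$. Let $\nu$ be the sum of these distributions with signs $(-1)^{|I|}$. It is supported in $(-\infty,0]^d$ and belongs to some $H^{-k}$.

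Outside the support of $\psi$, the function $(-\Delta)^s\psi$ is a nonzero multiple of $\psi*|\cdot|^{-\beta}$. Our assumption on $\sigma$ therefore says that $(-\Delta)^s\nu=0$ on $(1,2)^d$. Hence $\nu=0$. Only $I=[d]$ contributes to $\nu$ in the open negative orthant, so $\sigma$ vanishes on $(0,\infty)^d$. This proves the claim.

Choose $\chi\in C_c^\infty((0,\infty)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $D$. For a small $\eta>0$, choose $H_0,\dots,H_d\in\mathcal V$ within distance $\eta$ of

$$
g_0=\chi\cdot(1-|p-p_0|^2),\qquad g_i=\chi\cdot(p-p_0)_i\quad(1\le i\le d).
$$

Let $V$ have radius $\eta$. For $v\in\overline V$, the linear system

$$
\nabla H_0(v)+\sum_ia_i(v)\nabla H_i(v)=0
$$

has matrix $\mathrm{Id}+O(\eta)$. Its solution is smooth in $v$ and is $O(\eta)$. Set $G_v=H_0+\sum_ia_i(v)H_i$, which is within $O(\eta)$ of $g_0$.

For small $\eta$, the Hessian of $G_v$ is at most $-\mathrm{Id}$ on $D$, and $\nabla G_v(v)=0$. This gives the inequality on $D$. Outside $D$ we have $G_v\le C\eta$, whereas $G_v(v)\ge1-C\eta$. ∎

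**Proposition 9.** *There is a constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2d-6}$, every interpolatory $B$ with $\|S-B\|_S\le\varepsilon$ has at least $c\varepsilon^{-d/2}\log n$ distinct sample points.*

*Proof.* Let $P$ be the set of sample points. Fix a power of two $\rho$ with

$$
1/\varepsilon\le\rho\le n^{1/(d+3)}.
$$

There are at least $c\log n$ such scales. For small $\varepsilon_0$ we have $\rho\le n/16$, and in any case $\rho^\beta/n\le1/\rho$.

Let $x$ be a lattice point with $v=x/\rho\in V$. Then $x\in[1,n/4]^d$, so every sample point with positive weight at $x$ lies in $[1,3n/4]^d$. For every lattice point $p$ of this box and every lattice offset $\xi\in\rho(1,2)^d$, we have $p+\xi\in\Omega$. Extended values are therefore never used at these offsets. By (2.2), (2.4) and a Riemann sum estimate, uniformly in such $p$,

$$
-\frac{\rho^{2s}}{c_0}\sum_\xi\Psi(v,\xi/\rho)\,S[p+\xi,p]=G_v(p/\rho)+O(1/\rho).
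$$

Apply this at $x$ and at the sample points. Since the weights are nonnegative and sum to one, Lemma 8 gives

$$
-\frac{\rho^{2s}}{c_0}\sum_\xi\Psi(v,\xi/\rho)(S-B)[x+\xi,x]\ge\frac12\min\Big(1,\frac{\operatorname{dist}(x,P)^2}{\rho^2}\Big)-\frac C\rho. \tag{4.1}
$$

Let $V'$ be the concentric ball with half the radius of $V$. Choose a nonnegative $\chi\in C_c^\infty(V)$ equal to one on $V'$. Multiply (4.1) by $\rho^{-d}\chi(x/\rho)$ and sum over $x$. The left side becomes a constant multiple of

$$
\rho^{2s-d}\sum_{y,x}H(y/\rho,x/\rho)(S-B)[y,x],\qquad H(y,x)=\chi(x)\Psi(x,y-x). \tag{4.2}
$$

The fixed smooth function $H$ is supported in $[2,6]^{2d}$. Its Fourier series gives

$$
H(y,x)=\sum_{a,a'\in\mathbb Z^d}c_{aa'}\,g_a(y)g_{a'}(x),\qquad g_a(y)=\chi_1(y)e^{ia\cdot y},
$$

where $c_{aa'}$ decays rapidly and $\chi_1\in C_c^\infty((1,7)^d)$ equals one on $[2,6]^d$. By (2.7), $\|g_a(\cdot/\rho)\|_S^2\le C(1+|a|)^2\rho^{d-2s}$. Thus (4.2) has modulus at most $C\varepsilon$, and

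$$
\rho^{-d}\sum_{x\in\rho V'}\min\Big(1,\frac{\operatorname{dist}(x,P)^2}{\rho^2}\Big)\le C\varepsilon.
$$

For small $\varepsilon_0$, at least half of the $\Theta(\rho^d)$ lattice points in $\rho V'$ are consequently within $C\sqrt\varepsilon\rho$ of a sample point. That sample point lies in $(2\rho,4\rho)^d$. Since $\sqrt\varepsilon\rho\ge1$, each sample point is this close to at most $C(\sqrt\varepsilon\rho)^d$ lattice points.

The cube $(2\rho,4\rho)^d$ therefore contains at least $c\varepsilon^{-d/2}$ sample points. These cubes are disjoint for different $\rho$. ∎

### 4.2 A matching graded grid

**Proposition 10.** *For $0<\varepsilon\le1/2$ there is an interpolatory $B$ with $O(\varepsilon^{-d/2}\log n)$ terms and $\|S-B\|_S\le C\varepsilon$.*

*Proof.* It suffices to treat each nonempty layer $\{x\in\Omega_0:2^j\le\underline x<2^{j+1}\}$ with $O(\varepsilon^{-d/2})$ terms. Put

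$$
R=2^j\varepsilon^{-1/s},\qquad t_*=\min(n/2,\lfloor R\rfloor),\qquad h(t)=\tfrac14\sqrt\varepsilon\,t\,(t/2^j)^{s/2}.
$$

Note that $h(t)\le t/4$ for $t\le t_*$. By (2.8), it suffices to make the error at offset $\xi$ at most

$$
CR^{-s}(2^j+|\xi|)^{-d-s}. \tag{4.3}
$$

Place nodes from $2^j$ to $t_*$, stepping from $t$ by $\max(1,\lfloor h(t)\rfloor)$ and shortening the last step if necessary. The interval $[2^{j+a},2^{j+a+1})$ contains $O(\varepsilon^{-1/2}2^{-as/2})$ nodes. There are therefore $O(\varepsilon^{-1/2})$ nodes in all. Their tensor product is the set of sample points.

For $x$ in the layer, let $\tilde x_i=\min(x_i,t_*)$, and use the multilinear interpolation weights of $\tilde x$. Write $T(\xi,p)=\sum_I(-1)^{|I|}b(\xi+2p_I)$. Extend the response at $p$ by $T(\xi,p)$ if $|\xi|_\infty<R/4$, and by zero otherwise. This representation is interpolatory.

If $|\xi|_\infty\ge R/4$, the true entry and all kernel values are $O(|\xi|^{-\beta})$ by (2.3) and (2.5). This implies (4.3).

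Suppose that $|\xi|_\infty<R/4$ and $x+\xi\in\Omega$. If $\tilde x_i\ne x_i$, then $\tilde x_i\ge R/2$. Hence $\tilde x+\xi\in\Omega$, and (2.5) applies to both $x$ and $\tilde x$. Every term of $T$ that differs between these two points is $O(R^{-\beta})$. So replacing $x$ by $\tilde x$ causes an error within (4.3).

It remains to bound the interpolation error at $\tilde x$. There is no interpolation in a coordinate where $\tilde x_i$ is a node. In any other coordinate, the cell has side at most $h(\tilde x_i)\le\tilde x_i/4$. For $p$ in this cell and $i\in I$, (2.5) then gives $\langle\xi+2p_I\rangle\ge c(\tilde x_i+|\xi|)$. By (2.3), the second differences of $T$ in $p_i$ are $O((\tilde x_i+|\xi|)^{-\beta-2})$. The interpolation error is therefore at most

$$
C\sum_ih(\tilde x_i)^2(\tilde x_i+|\xi|)^{-\beta-2}\le C\varepsilon2^{-js}(2^j+|\xi|)^{-d-s},
$$

which is (4.3). ∎

Propositions 9 and 10, with $\varepsilon$ rescaled in the latter, give the following.

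**Theorem 11.** *Let $S$ be either model operator. For $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2d-6}$, the least number of terms in an interpolatory approximation with $\|S-B\|_S\le\varepsilon$ is $\Theta(\varepsilon^{-d/2}\log n)$.*

## 5. The adaptive scheme as a preconditioner

The scheme of [1] takes the corners of a tree of boxes as its sample points. Its nonnegative weights are obtained by discrete harmonic extension from vertices to edges, then to faces, and so on. Each extended kernel value is zero or an average of impulse response values at the same offset. We assume that boxes are split at their midpoints, rounded to the lattice.

**Theorem 12.** *Let $S$ be the Poisson Schur complement. Let $\widetilde S=L+2-\widetilde A$ be produced by this scheme with $r$ sample points, using any sequence of bisections. Then $\widetilde S$ is singular, or*

$$
\operatorname{cond}(\widetilde S^{-1}S)\ge cn2^{-r}
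$$

*in both the Euclidean norm and the energy norm.*

*Proof.* Every bisection along a path in the tree creates a new sample point. The leaf containing $(1,\dots,1)$ therefore contains the cube $[1,1+\ell]^d$, where $\ell=\lfloor(n-2)2^{-r}\rfloor$. We may assume $\ell\ge2$, since condition numbers are at least one.

Let $h_t$ be the heat kernel on $\mathbb Z^d$, and put $a(z)=\int_0^\infty\mu_\infty(t)h_t(z)\,dt$. Then $a>0$ and $\sum_za(z)=2$. Domain monotonicity gives $0\le A[y,x]\le a(y-x)$. Comparison with the half-space also gives

$$
A[p,p]\le a(0)-a(2e_1)\qquad\text{when }p_1=1.
$$

Let $W$ be the sum of the weights of the sample points on the face $\{x_1=1\}$. Averaging these inequalities yields

$$
0\le\widetilde A[y,x]\le a(y-x),\qquad\widetilde A[x,x]\le a(0)-a(2e_1)W[x].
$$

In particular, $\|\widetilde S\|_2\le C$. The convolution operator obtained from $\widetilde S$ by replacing $\widetilde A$ with $a*$ has symbol $F_\infty(\lambda(\theta))\ge0$. Hence, for $f\ge0$,

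$$
\langle f,\widetilde Sf\rangle\ge a(2e_1)\sum_xW[x]f[x]^2. \tag{5.1}
$$

The function $W$ is nonnegative, equals one on the face, and is harmonic inside the leaf. Inside the cube it therefore dominates the harmonic measure of one side. Let $f\ge0$ be the first Dirichlet eigenfunction of the cube, extended by zero and normalized by $\|f\|=1$. The harmonic measures of the $2d$ sides sum to one, so symmetry gives $\sum_xW[x]f[x]^2\ge1/(2d)$.

Also, $\|Sf\|^2\le C\langle f,Lf\rangle\le C\ell^{-2}$. With $M=S^{-1/2}\widetilde SS^{-1/2}$, inequality (5.1) gives

$$
\|S^{-1}\widetilde S\|_2\ge\frac{\langle f,\widetilde Sf\rangle}{\|Sf\|}\ge c\ell,\qquad\|M\|_2\ge\frac{\langle f,\widetilde Sf\rangle}{\langle f,Sf\rangle}\ge c\ell.
$$

Since $\|\widetilde S^{-1}S\|_2\ge\|S\|_2/\|\widetilde S\|_2\ge c$, the Euclidean bound follows.

For the energy norm, we need $\|M^{-1}\|_2\ge c$. The eigenvectors of $L$ with eigenvalue at least $2$ span a subspace of dimension greater than $|\Omega|/2$. There is thus a nonzero $v$ such that both $v$ and $\widetilde Sv$ lie in this subspace. On it $S\succeq c\,\mathrm{Id}$, so

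$$
\|MS^{1/2}v\|=\|S^{-1/2}\widetilde Sv\|\le C\|v\|\le C\|S^{1/2}v\|.\qquad∎
$$

Table 1 of [1] reports condition numbers rising from $1.1$ to $1.9$ as $n$ goes from $10$ to $100$, with $r\le35$. Theorem 12 is too weak to constrain these small cases. It shows that the rank and the condition number cannot both stay bounded as $n\to\infty$.

## 6. Conclusions

For the Poisson Schur complement and the spectral fractional Laplacian on a cube, the product-convolution format reaches energy error $\varepsilon$ on all fine meshes with $\Theta(\log^{d+1}(1/\varepsilon))$ terms. Nonnegative local interpolation of impulse responses needs $\Theta(\varepsilon^{-d/2}\log n)$ terms in the range of Theorem 11. Better adaptivity or a better extension of the responses cannot close this gap.

Three questions remain open: whether signed combinations of impulse responses can avoid the factor $\log n$, whether folded approximations can be computed from a mesh-independent number of operator applications, and how folding extends to variable coefficients.
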